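# Approximate $k$-Means Versus Kleinberg's Consistency Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $k$-means clustering violates Kleinberg's consistency axiom. We show that approximation does not remove the conflict. For $k\ge3$, every scale-invariant, consistent $k$-clustering function that keeps copies of a point together loses a factor of at least $(n-k)^{1/10}/4$ on some Euclidean dataset of $n$ points. With $O(k\log n)$ clusters, however, one such function stays within a factor of $8$ of the optimal $k$-means cost on every metric dataset.

## 1 Introduction

Kleinberg [1] proved that no clustering function is at once rich, scale-invariant and consistent. The contradiction disappears when the number of clusters is fixed, but $k$-means remains inconsistent.

Let $S$ be a set of $n$ points. A *pseudo-distance* is a symmetric function $d:S\times S\to[0,\infty)$ with $d(x,x)=0$. A *$k$-clustering function* $f$ assigns to every pseudo-distance a partition of $S$ into exactly $k$ non-empty clusters. A *$\Gamma$-transformation* of $d$ may decrease distances within the clusters of $\Gamma$ and increase distances between them. The function $f$ is

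- *scale-invariant* if $f(cd)=f(d)$ for all $c>0$;
- *consistent* if $f(d')=f(d)$ for every $f(d)$-transformation $d'$ of $d$;
- *$k$-rich* if every $k$-clustering is one of its values.

We admit zero distances so that a dataset may contain several copies of a point. Section 7 treats Kleinberg's strictly positive distances.

The $k$-means cost and its optimum are
$$Q(\Gamma,d)=\sum_{C\in\Gamma}\frac1{|C|}\sum_{\{x,y\}\subseteq C}d(x,y)^2,\qquad \mathrm{OPT}_k(d)=\min_{|\Gamma|=k}Q(\Gamma,d).\tag{1}$$
For Euclidean $d$, this cost is the sum of squared distances to the cluster means. We say that $f$ has *Euclidean ratio* $\alpha\ge1$ if $Q(f(d),d)\le\alpha\,\mathrm{OPT}_k(d)$ for every Euclidean $d$, in any dimension.

Kłopotek [2] sought a version of $k$-means that meets the axioms, and restricted the data to clusters separated by wide gaps. We ask whether such a version exists on all data if it need only be approximately optimal. We obtain three answers.

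1. **A polynomial loss is unavoidable (Theorem 8).** If $k\ge3$ and $f$ is scale-invariant, consistent and keeps copies together, then $\alpha>(n-k)^{1/10}/4$. This is the main result. The function may use the names of the points and unlimited computation.
2. **For kernel $k$-means the loss is $\Theta(\sqrt n)$ (Theorems 5 and 10).** Fix $k\ge2$. Among scale-invariant, consistent functions that approximate (1) on all pseudo-distances within some finite factor, the best Euclidean ratio is of order $\sqrt n$. No assumption on copies is needed.
3. **A logarithmic factor in the number of clusters removes the loss (Theorem 10).** Minimizing the sum of fourth powers of within-cluster distances satisfies all the properties above. With $2k(\lceil\log_2n\rceil+1)$ clusters, its $k$-means cost is at most $8\,\mathrm{OPT}_k$ on every metric.

Section 2 reviews earlier work, and Section 3 derives the consequences of wide gaps. Section 4 gives a first lower bound, which needs an assumption on non-Euclidean data. Section 5 proves the main result without that assumption. Section 6 contains the upper bounds. Sections 7 and 8 discuss the assumptions and what remains open.

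## 2 Previous Work

Kleinberg [1] showed that exact minimization of a centroid-based cost, such as $k$-means or $k$-median, is inconsistent. His argument does not cover approximate minimization, because an approximate method may return a different clustering before the transformation is applied.

Bosagh Zadeh and Ben-David [3] showed that single linkage and min-sum clustering are scale-invariant, consistent and $k$-rich. Consistency is often given as a reason to prefer min-sum to $k$-means [4].

Other authors change the axioms or the objects they apply to. Ben-David and Ackerman [5] axiomatize quality measures. Cohen-Addad, Kanade and Mallmann-Trenn [6] require consistency only when the natural number of clusters is unchanged. Strazzeri and Sánchez-García [7] restrict the transformations. Kuroda et al. [8] return hierarchies instead of partitions. Closest to us, Kłopotek [2, 9] reconciles $k$-means with versions of the axioms on widely separated data. We know of no earlier lower bound on how well consistent functions can approximate the $k$-means cost.

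We borrow several ideas. Theorem 2 builds on the variational separation of [2]. Copies of points correspond to the weighted data of Ackerman et al. [10]. The proof of Theorem 4 shrinks a minimal set, as is done with decisive coalitions in Arrow's theorem [11]. The consistency of sums over pairs is known [1, 3], and bounding such sums through distances to a centre is standard [12].

## 3 Wide Gaps

In Sections 3–5 we describe datasets by their **squared** distances $D=d^2$, and write $f(D)$ accordingly.

**Definition 1.** A *table* consists of a partition of $S$ into *cells* and a positive number $D(U,V)$ for every two distinct cells. Points of one cell are *copies* and have $D=0$. Points of $U$ and $V$ have squared distance $D(U,V)$. A $k$-clustering function *keeps copies together* if it splits no cell of a table with at least $k$ cells.

We write $(PA\mid b)$ for the clusters $P\cup A$ and $\{b\}$, and similarly in other cases.

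Finite ultrametric spaces embed isometrically in Euclidean space [13]. Hence a table satisfying $D(x,z)\le\max\{D(x,y),D(y,z)\}$ is Euclidean. For such tables we use two elementary bounds on the cost of a cluster $C$:
$$Q(C)\le\sum_{x\in C}D(x,z)\quad\text{for every }z\in C,\tag{2}$$
$$Q(C)\ge\tfrac12\min\{|U|,|V|\}\,D(U,V)\quad\text{if $C$ contains the cells }U,V.\tag{3}$$
Bound (3) also holds for non-empty subsets of cells, in particular for two single points.

Until the end of Section 5, $f$ is a scale-invariant, consistent $k$-clustering function with Euclidean ratio $\alpha$, and
$$\kappa=\lfloor2\alpha\rfloor+1,\qquad\text{so that}\quad 2\alpha<\kappa\le3\alpha\quad\text{and}\quad\kappa\ge3.$$

When we pass from a clustering $\Gamma$ to a clustering $\Gamma'$, a pair of points is *cut* if it is together in $\Gamma$ only. It is *new* if it is together in $\Gamma'$ only.

**Theorem 1.** *Let $f(D)=\Gamma$ and $f(D')=\Gamma'$. If $D\ge D'$ on the cut pairs and $D\le D'$ on the new pairs, then $\Gamma=\Gamma'$.*

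*Proof.* Let $D''$ be $\min\{D,D'\}$ on pairs that are together in both clusterings, $\max\{D,D'\}$ on pairs that are apart in both, and $D$ elsewhere. Then $D''$ is a $\Gamma$-transformation of $D$ and a $\Gamma'$-transformation of $D'$. So $\Gamma=f(D'')=\Gamma'$. ∎

This lets us carry information from Euclidean data to arbitrary data.

**Theorem 2.** *Let $f(D)=\Gamma$, and let $\Gamma'\ne\Gamma$ be a $k$-clustering. Suppose that after deleting at most $m$ points, each cluster of $\Gamma'$ lies within a cluster of $\Gamma$. If $D\le y$ on all new pairs, where $y>0$, then $D<\kappa my$ on some cut pair.*

*Proof.* Both clusterings have $k$ clusters, so $m\ge1$. Let $D'$ be $0$ on pairs together in both, $y$ on new pairs, and $\kappa my$ on pairs apart in $\Gamma'$. This is an ultrametric table.

By (2), $\Gamma'$ costs at most $my$ under $D'$. Every other $k$-clustering joins two points that are apart in $\Gamma'$, so by (3) it costs at least $\kappa my/2>\alpha my$. Hence $f(D')=\Gamma'$. If $D\ge\kappa my$ on all cut pairs, Theorem 1 would give $\Gamma=\Gamma'$. ∎

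**Theorem 3.** *Let $S$ be divided into at most $k$ blocks, with $D\le y$ within blocks and $D\ge\kappa ny$ between blocks, where $y>0$. Then no cluster of $f(D)$ meets two blocks.*

*Proof.* Otherwise, intersecting the clusters with the blocks gives more than $k$ pieces. Merge pieces within blocks until $k$ remain. All cut pairs lie between blocks and all new pairs lie within blocks. This contradicts Theorem 2 with $m=n$. ∎

## 4 Approximation on All Pseudo-Distances

By Theorem 2, a single point cannot stay with other points when a different cluster is nearer to it by a factor of $\kappa$. Under $k$-means a large group can: it prefers joining one distant point to joining a large nearby cluster. We show that a consistent function cannot treat groups in this way, as long as it keeps the two destinations apart.

**Definition 2.** Fix disjoint non-empty sets $P$, $A$, $\{b\}$ and a number $H\ge\kappa^2$. Fix a partition $\Delta$ of the remaining points into $k-2$ clusters. Fix also all distances involving the remaining points, with each such point equidistant from all of $P\cup A\cup\{b\}$.

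For $W\subseteq T\subseteq A$ with $T\ne\emptyset$, the table $I(T,W)$ has the cell $P_T=P\cup(A\setminus T)$, the cell $\{b\}$, and one cell for each point of $T$. We set $D(P_T,b)=H$ and

| | to $P_T$ | to $b$ | to other points of $T$ |
|---|---|---|---|
| $x\in W$ | $1$ | $\kappa$ | $\kappa$ |
| $x\in T\setminus W$ | $\kappa$ | $\kappa^2$ | $\kappa$ |

For $Y\subseteq A$, let $\Gamma_Y$ consist of $P\cup(A\setminus Y)$, $Y\cup\{b\}$ and the clusters of $\Delta$.

**Theorem 4.** *Suppose that for all $T$ and $W$, the clustering $f(I(T,W))$ has the form $\Gamma_Y$ with $Y\subseteq T$. Then $f(I(A,\emptyset))=\Gamma_\emptyset$.*

*Proof.* Denote this set $Y$ by $Y(T,W)$. Call a non-empty set $T$ *bad* if $Y(T,\emptyset)=T$. We first observe that
$$\text{if }Y=Y(T,W)\text{ is non-empty and disjoint from }W,\text{ then }Y\text{ is bad.}\tag{4}$$
Indeed, $I(Y,\emptyset)$ arises from $I(T,W)$ by contracting $P_Y$ to one cell and raising its squared distances to $b$ to $H$. This is a $\Gamma_Y$-transformation.

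If the conclusion fails, (4) provides a bad set. Let $T$ be a smallest one.

By scale-invariance, $f$ returns $\Gamma_T$ on $I(T,\emptyset)/\kappa$. This table agrees with $I(T,T)$ on $T\times(P_T\cup\{b\})$, and these are the only pairs on which $\Gamma_T$ and $\Gamma_\emptyset$ differ. By Theorem 1, $Y(T,T)\ne\emptyset$.

We may therefore choose a smallest non-empty $W\subseteq T$ with $Y=Y(T,W)\ne\emptyset$. There are three cases.

*Case $W\cap Y=\emptyset$.* By (4), $Y$ is a bad set smaller than $T$, which is impossible.

*Case $\emptyset\ne W\cap Y\ne W$.* By the choice of $W$, the function returns $\Gamma_\emptyset$ on $I(T,W\cap Y)$. This table agrees with $I(T,W)$ on all pairs meeting $Y$. The clusterings $\Gamma_Y$ and $\Gamma_\emptyset$ differ only on such pairs, contradicting Theorem 1.

*Case $W\subseteq Y$.* The tables $I(T,W)$ and $I(T,\emptyset)$ agree on all pairs meeting $T\setminus Y$. Their clusterings $\Gamma_Y$ and $\Gamma_T$ differ only on such pairs, so $Y=T$ by Theorem 1. Now move one point $x\in W$ to $P_T$. The cut pairs have $D=\kappa$ and the new pairs have $D=1$. This contradicts Theorem 2 with $m=1$. ∎

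Following [2], the cost (1) may be regarded as the objective on all pseudo-distances, as in kernel $k$-means. Any finite guarantee for it keeps the two destinations apart.

**Theorem 5.** *Let $k\ge2$. Suppose that, for some finite $\beta$, we have $Q(f(d),d)\le\beta\,\mathrm{OPT}_k(d)$ for every pseudo-distance $d$. Then the Euclidean ratio satisfies $\alpha>\sqrt{n-k}/5$.*

*Proof.* We may assume $\beta\ge1$. Choose $H>\beta n^2\kappa^2$, and place $k-2$ points at squared distance $H$ from all other points. The other points form a set $X\cup\{b\}$ with $|X|=n-k+1$.

In the tables below, every entry is $H$ or at most $\kappa^2$. A clustering that joins a pair with $D=H$ costs at least $H/n$. A clustering that joins none costs at most $n\kappa^2$. So $f$ joins no such pair whenever this is possible.

Suppose $|X|\ge2\kappa^2$. Put $D=\kappa$ between distinct points of $X$, and $D=\kappa^2$ between $X$ and $b$. Then $f$ divides $X\cup\{b\}$ into two clusters.

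These cannot be $(X\mid b)$. If they were, we could contract $X$ to two cells of size at least $\kappa^2$, at squared distance $\kappa$. In this ultrametric table, the output would cost at least $\kappa^3/2>\alpha\kappa^2$. Separating the two cells and attaching $b$ to one of them costs at most $\kappa^2$.

So the two clusters are $(P\mid Ab)$ with $P$ and $A$ non-empty. Apply Definition 2 to these sets. By consistency, $f(I(A,\emptyset))=\Gamma_A$. On the other hand, the $k$-clusterings of $I(T,W)$ that join no pair with $D=H$ are exactly the $\Gamma_Y$ with $Y\subseteq T$. This contradicts Theorem 4.

Hence $n-k+1<2\kappa^2\le18\alpha^2$. ∎

The extra assumption is a real restriction. Single linkage, for example, joins arbitrarily distant points when a third point is close to both. The next section deals with functions that may behave in this way.

## 5 Approximation in Euclidean Space

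We now assume nothing about the cost on non-Euclidean data. Throughout this section, $k\ge3$ and $f$ keeps copies together.

The argument has three steps. First, Theorem 4 forces a single point to follow a nearby group, even into a cluster whose other points are far from it. Second, it follows that enlarging a cluster cannot drive such a group away. Third, this lets us grow a cell, one group at a time, without $f$ ever giving it a cluster of its own.

Put
$$a=\kappa^3,\quad\Lambda=\kappa^6,\quad H=2\kappa\Lambda,\quad s=\kappa H,\quad\lambda=\kappa s,\quad N=\kappa\lambda=2\kappa^{10},\quad\Omega=\kappa n\lambda.$$
We call two sets *far* from each other if $D=\Omega$ between them.

In all tables, reserve $k-3$ points at squared distance $\kappa n\Omega$ from every other point. By Theorem 3 they are singleton clusters, and we omit them from the notation. The other points receive three clusters. Divide these points, once and for all, into $G=\{g_1,g_2\}$ and a set $X$ of size $n-k+1$. Every table below has at least $k$ cells, so no cell is split.

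**Theorem 6.** *Let $X$ be partitioned into non-empty sets $P,R,A,\{b\}$ with $|A|=a\le|P|$. Let $V$ be the table with cells $P,A,\{b\},R,G$ in which $P\cup A$ is far from $R\cup G$ and*
$$D(P,A)=\frac1{\kappa n},\quad D(A,b)=1,\quad D(R,G)=\Lambda,\quad D(b,P)=D(b,R)=D(b,G)=H.$$
*Then $f(V)=(PAb\mid R\mid G)$.*

*Proof.* Write $\Gamma^*=(PAb\mid R\mid G)$ and $\Gamma_\emptyset=(PA\mid b\mid RG)$.

*Step 1: $f(V)$ is $\Gamma^*$ or $\Gamma_\emptyset$.* Suppose first that $P$ and $A$ lie in different clusters. Each of the following cases contradicts Theorem 2 with $m=n$.

- Both $P$ and $A$ are whole clusters. Pass to $\Gamma_\emptyset$. New pairs have $D=1/(\kappa n)$ and cut pairs have $D=H$.
- Exactly one of them is a whole cluster. Move the other into it. New pairs have $D=1/(\kappa n)$ and cut pairs have $D\ge1$.
- Neither is a whole cluster. Then each is joined to exactly one of $b,R,G$, and the remaining cell is alone. Pass to $\Gamma_\emptyset$ if $b$ is alone, and to $\Gamma^*$ otherwise. New pairs have $D\le H$ and cut pairs have $D=\Omega$.

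So $P$ and $A$ are together, and exactly two of the four sets $P\cup A,\{b\},R,G$ are joined. Unless the result is $\Gamma^*$ or $\Gamma_\emptyset$, the joined sets have $D\ge H=2\kappa\Lambda$ between them. Passing to $\Gamma_\emptyset$ then contradicts Theorem 2 with $m=|G|=2$ and $y=\Lambda$.

For the rest of the proof, suppose that $f(V)=\Gamma_\emptyset$.

*Step 2: Theorem 4 applies.* Form the tables $I(T,W)$ with $R$ and $G$ as cells, $D(R,G)=\Lambda$, and $R\cup G$ far from $P\cup A\cup\{b\}$. Take $R\cup G$ as a cluster of $\Delta$. By Theorem 3, either the output is $\Gamma^*$, or $R\cup G$ is one cluster and $P\cup A\cup\{b\}$ is divided into two.

The output is not $\Gamma^*$. Indeed, $I(T,W)\ge V$ on $\{b\}\times(P\cup A)$, and the two tables agree on $R\times G$. Theorem 1 would give $\Gamma^*=\Gamma_\emptyset$.

Nor are $P_T$ and $b$ together. If they were, the other of the two clusters would be a subset of $T$. Passing to $\Gamma^*$ would create new pairs with $D\le\kappa^2$, and would cut only $R\times G$, where $D=\kappa\cdot a\cdot\kappa^2$. This contradicts Theorem 2 with $m=a$.

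So every output has the form $\Gamma_Y$ with $Y\subseteq T$. Theorem 4 gives $f(I(A,\emptyset))=\Gamma_\emptyset$.

*Step 3: this output is too expensive.* Let $J(y,z)$ be the table with cells $P,A,\{b\}$, one far cell $R\cup G$, and
$$D(P,A)=\kappa,\qquad D(A,b)=y,\qquad D(P,b)=z.$$
Contracting $A$ and $R\cup G$ in $I(A,\emptyset)$ shows that $f(J(\kappa^2,H))=\Gamma_\emptyset$. On $J(\kappa^2,\kappa^3)$, the function joins exactly two of $P,A,b$.

- It does not join $A$ and $b$, since that output would persist on $J(\kappa^2,H)$.
- It does not join $P$ and $b$, since moving $b$ to $A$ would contradict Theorem 2 with $m=1$.
- It does not join $P$ and $A$. That output would persist on the ultrametric table $J(\kappa^3,\kappa^3)$, where it costs at least $a\kappa/2>\alpha\kappa^3$. Joining $A$ and $b$ instead costs at most $\kappa^3$.

This contradiction proves the theorem. ∎

**Definition 3.** Let $X$ be partitioned into $P,R,A$ with $|A|=a$ and $|P|,|R|\ge s$. Consider the table with these three cells, a far cell $G$, and
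$$D(A,P)=D(A,R)=1,\qquad D(P,R)=H.$$
We say that $A$ *picks $P$ over $R$* if the output is $(PA\mid R\mid G)$.

Since $H\ge\kappa a$, Theorem 2 excludes joining $P$ and $R$. So $A$ picks exactly one of them.

**Theorem 7.** *Let $X$ be partitioned into $P,R,A,\{b\}$ with $|A|=a$ and $|P|,|R|\ge s$. If $A$ picks $P$ over $R\cup\{b\}$, then $A$ picks $P\cup\{b\}$ over $R$.*

*Proof.* Consider the table with these four cells, a far cell $G$, and
$$D(A,P)=D(A,R)=D(A,b)=1,\qquad D(P,R)=D(P,b)=D(R,b)=H.$$
The cell $G$ is one cluster. There are seven ways to divide the other cells into two clusters, and we exclude six of them.

*The outputs $(PA\mid Rb)$ and $(RA\mid Pb)$.* The first differs from the output in Theorem 6 only on $\{b\}\times(P\cup A\cup R)$. On these pairs our table agrees with $V$, so Theorem 1 excludes it. Exchanging $P$ and $R$ excludes the second.

*The output $(PRA\mid b)$.* Contract $P\cup A$ to one cell at squared distance $1$ from $R$, and raise $D(A,b)$ to $H$. The table becomes ultrametric. The output costs at least $s/2>\alpha H$, whereas $(PA\mid Rb)$ costs at most $H$.

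*The outputs $(PRb\mid A)$ and $(PR\mid Ab)$.* Contract $b$ into $P$ in the first case and into $A$ in the second. Then raise all squared distances between the two clusters to $H$. We obtain three cells at mutual squared distance $H$. The output costs at least $sH/2>\alpha(a+1)H$, whereas joining the cell containing $A$ to $R$ instead costs at most $(a+1)H$.

*The output $(P\mid RAb)$.* Contracting $b$ into $R$ shows that $A$ picks $R\cup\{b\}$ over $P$, contrary to the assumption.

The output is therefore $(PAb\mid R)$. Contracting $b$ into $P$ gives the claim. ∎

We can now prove the main result.

**Theorem 8.** *Let $k\ge3$. If a scale-invariant, consistent $k$-clustering function on $n$ points keeps copies together and has Euclidean ratio $\alpha$, then*
$$\alpha>\tfrac14(n-k)^{1/10}.$$

*Proof.* Suppose that $|X|\ge2N$. In this proof, $g_1$ and $g_2$ are separate cells, far from $X$, with $D(g_1,g_2)=\lambda$.

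For a non-empty proper subset $U\subset X$, consider the ultrametric table in which $U$ and $X\setminus U$ are cells at squared distance $1$. Call $U$ *light* if the output is $(X\mid g_1\mid g_2)$. We need three facts.

**(i)** *Every set of size at most $s$ is light.* The clustering $(X\mid g_1\mid g_2)$ costs at most $s$. Every other clustering costs at least $\lambda/2>\alpha s$.

**(ii)** *No set of size $N$ is light.* The clustering $(X\mid g_1\mid g_2)$ costs at least $N/2>\alpha\lambda$. The clustering $(U\mid X\setminus U\mid G)$ costs at most $\lambda$.

**(iii)** *Let $X$ be partitioned into $U,R,A$ with $|A|=a$ and $|U|,|R|\ge s$. If $U$ is light and $A$ picks $R$ over $U$, then $U\cup A$ is light.*

To prove (iii), make $U,R,A$ cells at mutual squared distance $1$. By Theorem 3 there are four possible outputs, and three of them are excluded.

- From $(U\mid AR\mid G)$, contracting $A\cup R$ would show that $U$ is not light.
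- From $(A\mid UR\mid G)$, contracting $U\cup R$ would show that $A$ is not light, contrary to (i).
- From $(UA\mid R\mid G)$, contracting $G$ and raising $D(U,R)$ to $H$ would show that $A$ picks $U$ over $R$.

So the output is $(X\mid g_1\mid g_2)$. Contracting $U\cup A$ proves (iii).

Now start with two disjoint sets $U,U'\subset X$ of size $s$. Both are light by (i). The numbers $s$ and $N$ are multiples of $a$. While both sets have fewer than $N$ points, choose a set $A\subset X$ of $a$ points outside them, and proceed as follows.

If $A$ picks $X\setminus(U\cup A)$ over $U$, replace $U$ by $U\cup A$. This set is light by (iii).

Otherwise $A$ picks $U$ over $X\setminus(U\cup A)$. Move the points of $X\setminus(U\cup U'\cup A)$ to the side of $U$, one at a time. Both sides keep at least $s$ points, so Theorem 7 applies at each move. At the end, $A$ picks $X\setminus(U'\cup A)$ over $U'$. Hence $U'\cup A$ is light by (iii). We replace $U'$ by this set and leave $U$ unchanged.

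Eventually one of the two light sets has size $N$, contradicting (ii). Therefore
$$n-k+1=|X|<2N=4\kappa^{10}\le4(3\alpha)^{10}<(4\alpha)^{10}.\qquad∎$$

## 6 Quartic Clustering

We return to unsquared distances. A cluster of $m$ points at mutual distance $r$ has $k$-means cost of order $mr^2$. The sum of $d^4$ over its pairs is of order $(mr^2)^2$. This suggests the following function.

**Definition 4.** Let
$$\Phi(C)=\sum_{\{x,y\}\subseteq C}d(x,y)^4,\qquad\Phi(\Gamma)=\sum_{C\in\Gamma}\Phi(C).$$
The *quartic clustering* $f_K(d)$ is the $K$-clustering minimizing $\Phi$. Ties are broken first in favour of more pairs being together, and then by a fixed order of the clusterings.

**Theorem 9.** *The function $f_K$ is scale-invariant, consistent and $K$-rich, and it keeps copies together.*

*Proof.* Scale-invariance is immediate. To obtain a given clustering, take tiny distances within its clusters and unit distances between them.

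A $\Gamma$-transformation does not increase $\Phi(\Gamma)-\Phi(\Gamma')$ for any $\Gamma'$, because the pairs together in both cancel. The tie-breaking does not depend on $d$, so $f_K$ is consistent.

Suppose that in a table with at least $K$ cells, two copies $x,y$ lie in different clusters $C,C'$, with $|C|\le|C'|$. If $|C|\ge2$, then moving $x$ to $C'$ and moving $y$ to $C$ change $\Phi$ by opposite amounts. Both changes must be zero. The first move increases the number of pairs that are together, a contradiction.

So $C=\{x\}$. Then $C'$ consists of copies of $x$, since otherwise moving $y$ to $C$ would decrease $\Phi$. There are at least $K$ cells and one is split, so some other cluster meets two cells. Splitting that cluster and merging $C$ with $C'$ decreases $\Phi$, again a contradiction. ∎

**Theorem 10.** *Let $d$ satisfy the triangle inequality. Then*
$$Q(f_k(d),d)\le4\sqrt{kn}\;\mathrm{OPT}_k(d).$$
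*If $t\ge1$ is an integer and $2(t+1)k\le K\le n$, then*
$$Q(f_K(d),d)\le4\sqrt{2n^{1/t}}\;\mathrm{OPT}_k(d).$$
*For $t=\lceil\log_2n\rceil$, the latter factor is at most $8$.*

*Proof.* The Cauchy–Schwarz inequality gives $Q(C)\le\sqrt{\Phi(C)/2}$. Applied again, it gives
$$Q(\Gamma,d)\le\sqrt{|\Gamma|\,\Phi(\Gamma)/2}.\tag{5}$$
It therefore suffices to exhibit a clustering with small $\Phi$.

Take an optimal $k$-means clustering. In each of its clusters $C$, the average of $\sum_{x\in C}d(x,z)^2$ over $z\in C$ is $2Q(C)$. Choose a centre $z$ attaining at most this value. Let $\rho_x$ be the distance from $x$ to its centre, and put
$$w(F)=\sum_{x\in F}\rho_x^2,\qquad E=w(S)\le2\,\mathrm{OPT}_k(d).$$
If $E=0$, the minimum of $\Phi$ is zero and there is nothing to prove. So assume $E>0$.

For points with the same centre, $d(x,y)^4\le8(\rho_x^4+\rho_y^4)$. Every non-empty subset $F$ of an optimal cluster therefore satisfies
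$$\Phi(F)\le8(|F|-1)\Big(\max_{x\in F}\rho_x^2\Big)w(F).\tag{6}$$
In particular, the optimal $k$-means clustering has $\Phi\le8nE^2$. With (5), this proves the first bound.

For the second bound, put $B=n^{1/t}$ and $\theta=2BE/K$. List the points of each optimal cluster by decreasing $\rho_x$, and divide the list into consecutive groups. A group starting at $x$ has *capacity* $1+\lfloor\theta/\rho_x^2\rfloor$, which is infinite if $\rho_x=0$. Every group except the last in its list is filled to capacity. Capacities do not decrease along a list.

Call a group $F$ *heavy* if $w(F)>\theta/B=2E/K$. There are fewer than $K/2$ heavy groups.

If $F$ is neither heavy nor last, the next point $x$ satisfies $\rho_x^2\le\theta/(B|F|)$. The next capacity then exceeds $B|F|$. After $t$ such groups the capacity exceeds $B^t=n$, and the list ends with the next group. Each list thus contains at most $t+1$ groups that are not heavy.

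In total there are at most $K/2+k(t+1)\le K$ groups. By (6), each has $\Phi(F)\le8\theta\,w(F)$. Splitting groups until there are exactly $K$ does not increase $\Phi$. Hence
$$\Phi(f_K(d))\le8\theta E=\frac{16BE^2}{K}.$$
By (5), $Q(f_K(d),d)\le\sqrt{8B}\,E\le4\sqrt{2B}\;\mathrm{OPT}_k(d)$. ∎

## 7 Discussion

Theorem 8 explains why attempts to reconcile $k$-means with the axioms have restricted the data or weakened consistency. For fixed $k\ge3$, no change of objective, regularization or tie-breaking gives a function that satisfies the axioms, keeps copies together, and has ratio $n^{o(1)}$. The theorem concerns a fixed, deterministic function and its worst Euclidean input.

Zero distances are only a convenience. Suppose that $f$ is defined only on positive distances, as in [1]. Read the zeros inside cells as a small $\varepsilon>0$. In Definition 1, require that for each table with at least $k$ cells, no cell is split once $\varepsilon$ is small enough. The lower-bound proofs use finitely many tables, and all their cost comparisons are strict. Ultrametric tables also remain ultrametric for small $\varepsilon$. So Theorems 5 and 8 hold in this setting with the same proofs.

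The proof of Theorem 8 uses the cost only through (2) and (3) on ultrametric tables. For every $p>0$, these bounds hold for the cluster cost $\min_{z\in C}\sum_{x\in C}d(x,z)^p$, with $D=d^p$. The same lower bound therefore applies to $k$-median. For these costs, it strengthens Kleinberg's inconsistency of exact centroid clustering to a polynomial loss for approximate clustering.

The cost guarantee in Theorem 8 is required only on Euclidean data, but consistency is used in Kleinberg's original form, on all pseudo-distances. The tables in Theorems 4, 6 and 7 need not satisfy the triangle inequality. Our proof does not cover functions that are consistent only under transformations between Euclidean datasets.

## 8 Conclusions

Fix $k\ge3$, and consider scale-invariant, consistent functions that keep copies together. Their best $k$-means ratio is polynomial in $n$, with exponent between $1/10$ and $1/2$. The exponent is exactly $1/2$ for functions with a finite guarantee on all pseudo-distances. With $O(k\log n)$ clusters, a constant ratio is attainable without any gap assumption.

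We have not determined the exact exponent in Theorem 8. We also do not know whether that theorem holds for $k=2$, or for functions allowed to separate copies. Finally, it remains to decide whether the logarithmic factor in the number of clusters in Theorem 10 is necessary.
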